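# A Short Analysis of Simulated Annealing for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theorem of Kalai and Vempala states that simulated annealing minimizes a linear function over a convex body in $\mathbb{R}^n$ with $O^*(\sqrt n)$ phases and $O^*(n^{4.5})$ membership queries. We give a short, self-contained proof for the same algorithm and the same bounds. It quotes only the Prékopa–Leindler inequality, Borell's tail bound and the matrix Chernoff bound. In particular, we prove the rapid mixing of hit-and-run.

The main point is that the walk forgets a *fixed* starting point in $O^*(n^3)$ steps. Up to a negligible error, the samples of each phase are then jointly independent, and the theorem follows by a plain induction.

## 1 Introduction

Simulated annealing minimizes $c\cdot x$ over a convex body $K$ by tracking the densities proportional to $e^{-c\cdot x/T}$ with a random walk while the temperature $T$ falls. In the version of Kalai and Vempala [8], the walk is hit-and-run, and its directions are drawn using a covariance matrix estimated at the previous temperature.

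Their analysis imports the mixing theorem of Lovász and Vempala [12], which rests on conductance, the localization lemma and an isoperimetric inequality for the cross-ratio distance. To apply it, they use a lemma on balls inside level sets, a comparison of covariances at consecutive temperatures, and Rudelson's theorem. They must also deal with dependence, because all the walks of a phase leave from one point, and their endpoints determine both the next starting point and the next matrix. That step is given as a sketch.

We replace these tools by two observations.

1. A function that changes little under a hit-and-run step is close to a function with a small weighted gradient. The proof is one orthogonal projection (Lemma 4.3).
2. The weighted gradient controls the function, and does so better on small sets. The proof is one integration by parts and one use of Prékopa–Leindler (Lemma 4.4).

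The gain on small sets gives the same mixing bound from a point as from a warm start. We may therefore condition on the common starting point, after which the walks are independent.

Section 2 states the algorithm and the theorem, Section 3 lists the three quoted results, and Section 4 contains the proof.

### 1.1 Related work

Abernethy and Hazan [1] interpret the temperature schedule through the entropic barrier, and keep the sampling analysis of [8]. Badenbroek and de Klerk [2] point out that [8] does not prove the extension of Rudelson's theorem to dependent samples. Their detailed analysis also quotes the mixing theorem, and gives $O^*(n^{8.5}/\delta)$ queries for failure probability $\delta$. A different algorithm needs only $O^*(n^2)$ queries [10]; our subject is the analysis of annealing.

The closest work to our mixing proof is that of Kook and Vempala [9]. They bound the spectral gap of hit-and-run for the uniform distribution by the Babuška–Aziz constant, pass to a weighted Poincaré inequality by a theorem of Zsuppán [17], and prove that inequality by a radial contraction. The test function $v^TAv$ in Lemma 4.3 is their dual certificate, and inequality (4) is a variant of their radial estimate. Our projection bypasses the Babuška–Aziz constant, covers exponential densities, and gives a bound for each function separately, which the small-set argument needs. Zhang [16] treats exponential densities from a warm start, by localization.

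For a body between balls of radii $1$ and $D$, the point-start bounds of [12, 3] are $O^*(n^3D^2)$. For the uniform distribution, Theorem 4.2 gives $O^*(n^2D^2)$, which we have not seen elsewhere. In isotropic position a similar saving follows from [9], but through the deep known bounds on the KLS constant.

Several other ideas are borrowed. The argument for inequality (5) follows Bobkov [4]. Exploiting the faster expansion of small sets goes back to [11, 6]. Inequality (1) is from [8], with a different proof. The logconcavity argument in Lemma 4.6 and the cone in Appendix A are from [13]. Estimating covariances by matrix concentration is standard; see [7].

## 2 Algorithm and guarantees

Let $B$ be the unit ball of $\mathbb{R}^n$, with $n\ge2$ so that the temperatures below are positive. We are given a unit vector $c$ and a membership oracle for a convex body $K$ with
$$X_{\rm init}+rB\subseteq K\subseteq X_{\rm init}+RB.$$
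Let $0<\delta<1$ and $0<\varepsilon\le 2R$; for larger $\varepsilon$, every point of $K$ is a solution. As in [8], $O^*$ hides powers of $\log(nR^2/(r\varepsilon\delta))$.

A step of *hit-and-run* with matrix $V$ draws a direction $v\sim N(0,V)$. It then resamples the current point from the target density restricted to the chord in direction $v$.

> **The Algorithm** [8].
>
> - $(X_0,V_0):=$ UniformSample.
> - For $i=1,\dots,I$:
>   - Set $T_i:=R(1-1/\sqrt n)^i$.
>   - From $X_{i-1}$, run $N+1$ hit-and-run walks of $k$ steps, with matrix $V_{i-1}$ and target proportional to $e^{-c\cdot x/T_i}$ on $K$.
>   - Let $X_i$ be the first endpoint and $V_i$ the empirical covariance matrix of the other $N$.
> - Return $X_I$.

**Theorem 2.1** *For suitable absolute constants $C_1,C_2$, put $\tau=\big(r\varepsilon\delta/(2nR^2)\big)^{C_1}$, $\lambda=\ln(1/\tau)$ and*
$$I=\Big\lceil\sqrt n\,\ln\frac{3nR}{\varepsilon\delta}\Big\rceil,\qquad k=\lceil C_2n^3\lambda^3\rceil,\qquad N=\lceil C_2n\lambda^3\rceil .$$
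*With probability at least $1-\delta$, the output $X_I\in K$ satisfies $c\cdot X_I\le\min_Kc\cdot x+\varepsilon$. The number of membership queries is $O^*(n^{4.5})$.*

We make the two subroutines precise. The ends of a chord are located from inside by bisection, to within $\tau^3r$, and the walk samples from the resulting subchord. This costs $O(\lambda)$ queries per step. The proof applies equally to exact chords.

A matrix $V$ *fits* a distribution $\mu$ with covariance $\Sigma$ if $\Sigma/2\preceq V\preceq2\Sigma$. A random pair $(X,V)$ is *ideal* for $\mu$ if $X\sim\mu$, and $V$ fits $\mu$ and is independent of $X$. UniformSample returns a pair within total variation distance $\delta/3$ of an ideal pair for the uniform distribution on $K$. In [8] the initial point and matrix come from the rounding routine of [13], and taking them from separate runs makes them independent. So as not to rely on the analysis of that routine, Appendix A shows that the loop above, run backwards, also does this job with $O^*(n^{4.5})$ queries.

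## 3 Preliminaries

The letter $C$ denotes absolute constants, which may change between occurrences and do not depend on $C_1$. We choose $C_1$ last. Thus $\tau$ may be assumed smaller than any fixed power of $1/n$, $\delta$, $r/R$ and $\varepsilon/R$. Distances between distributions are in total variation.

**Theorem 3.1 (Prékopa–Leindler; see [14])** *Marginals of logconcave functions are logconcave. If a distribution $\nu$ has a logconcave density, then for compact sets $S,S'$ and $0<\theta<1$,*
$$\nu\big((1-\theta)S+\theta S'\big)\ge\nu(S)^{1-\theta}\nu(S')^\theta .$$

**Theorem 3.2 (Borell [5])** *If $X$ has a logconcave density, in any dimension, and $\mathsf E|X|^2=\sigma^2$, then $\mathsf P(|X|>s\sigma)\le2e^{-s/C}$ for all $s>0$. In particular, $\mathsf E|X|^4\le C\sigma^4$.*

**Theorem 3.3 (Matrix Chernoff [15, Theorem 1.1])** *Let $\xi_1,\dots,\xi_N\in\mathbb{R}^d$ be i.i.d., with $|\xi_1|^2\le b$ and all eigenvalues of $\mathsf E\,\xi_1\xi_1^T$ in $[3/4,1]$. Then all eigenvalues of $\frac1N\sum_j\xi_j\xi_j^T$ lie in $[1/2,2]$, except with probability at most $2de^{-N/(24b)}$.*

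## 4 Analysis of the algorithm

For $t\ge0$, let $\mu_t$ have density proportional to $e^{-tc\cdot x}$ on $K$. Section 4.1 shows that $\mu_t$ is nearly optimal for large $t$. Section 4.2 shows that a phase produces independent samples from its target. Section 4.3 completes the induction.

### 4.1 Convergence to the optimum

**Lemma 4.1** *Let $\pi$ have density proportional to $e^{-a\cdot x}$ on a convex body $\Omega\ni0$. Then $\mathsf E_\pi(a\cdot X)\le n$. If $a\cdot x\ge-b$ on $\Omega$, then $\pi((1-\theta)\Omega)\ge1-\theta(n+b)$ for $0<\theta<1$.*

**Proof.** A change of variables gives
$$\pi((1-\theta)\Omega)=(1-\theta)^n\,\mathsf E_\pi e^{\theta a\cdot X},$$
which implies the second claim. The left side is at most $1$, so its derivative at $\theta=0$ is nonpositive. This is the first claim. □

Placing the origin at a minimizer, we obtain
$$\mathsf E_{\mu_t}(c\cdot X)\le\min_Kc\cdot x+n/t.\tag{1}$$

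### 4.2 Sampling at one temperature

**Theorem 4.2** *Let $\Omega$ be a convex body with $B\subseteq\Omega\subseteq DB$. Let $\pi$ have density proportional to $e^{-a\cdot x}$ on $\Omega$, where $a\cdot x\ge-4n$ on $\Omega$. Let $P$ be hit-and-run for $\pi$ with the identity matrix and exact chords. If $0<\tau\le1/(4n)$, $x\in(1-\tau)\Omega$ and*
$$k\ge CD^2\big(n^2\ln(D/\tau)+|a|D\big),$$
*then $P^k(x,\cdot)$ is within $5\tau$ of $\pi$.*

The hypotheses imply $|a|\le4n$. Write $\rho(x)=e^{-a\cdot x}/\int_\Omega e^{-a\cdot y}dy$ for all $x\in\mathbb{R}^n$. Norms and inner products of functions are taken in $L^2(\rho\,dx)$, with elements of $L^2(\pi)$ extended by zero. Matrices carry the Frobenius norm.

Let $P_v$ average with respect to $\pi$ along the chords parallel to $v$. It is an orthogonal projection of $L^2(\pi)$, and $P=\mathsf E_vP_v$ for a standard Gaussian $v$. Put $\mathcal E(f)=\mathsf E_v\|f-P_vf\|^2$. By Jensen's inequality,
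$$\|Pf\|^2\le\mathsf E_v\|P_vf\|^2=\|f\|^2-\mathcal E(f).\tag{2}$$

Define the weight $w(x)=1-\min\{s\ge0:x\in s\Omega\}$ on $\Omega$, and $w=0$ elsewhere. It takes values in $[0,1]$ and is concave on $\Omega$. It is $1$-Lipschitz because $B\subseteq\Omega$, and $x\cdot\nabla w=w-1$ almost everywhere in $\Omega$.

**Lemma 4.3** *For every $f\in L^2(\pi)$,*
$$J:=\inf_h\big(\|f-h\|^2+\|w\nabla h\|^2\big)\le9\,\mathcal E(f),$$
*where $h$ ranges over the restrictions to $\Omega$ of smooth functions on $\mathbb{R}^n$.*

**Proof.** The adjoint of $\partial_i$ is $\partial_i^*=a_i-\partial_i$. These operators all commute, so $\langle\partial_i^*g,\partial_j^*\tilde g\rangle=\langle\partial_jg,\partial_i\tilde g\rangle$ for smooth compactly supported $g,\tilde g$. For a smooth compactly supported vector field $u$, the matrix $A=(\partial_i^*u_j)$ therefore satisfies
$$\|A\|^2=\|\nabla u\|^2=\|\operatorname{tr}A\|^2+\sum_{i<j}\|\partial_iu_j-\partial_ju_i\|^2.\tag{3}$$
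Also, $\rho\,v^TAv=-\partial_v(\rho\,v\cdot u)$ has integral zero on almost every line parallel to $v$. Mollification commutes with $\partial_i$ and $\partial_i^*$. So both facts extend to every compactly supported $u\in L^2$ for which the distributions on the right of (3) lie in $L^2$.

Now $J$ is the squared distance from $(f,0)$ to the closure of the subspace $\{(h,w\nabla h)\}$ of $L^2(\pi)^{1+n}$. Let $(h_0,G)$ be the nearest point, and take $u=wG$. Orthogonality gives
$$J=\|f-h_0\|^2+\|G\|^2=\langle f,f-h_0\rangle,$$
and $\langle f-h_0,\varphi\rangle=\langle u,\nabla\varphi\rangle$ for all smooth $\varphi$. The latter says that $\operatorname{tr}A=f-h_0$ on $\mathbb{R}^n$. Moreover,
$$\partial_iu_j-\partial_ju_i=2(G_j\partial_iw-G_i\partial_jw),$$
since this holds when $G=w\nabla h$ and passes to $L^2$ limits. As $|\nabla w|\le1$, identity (3) gives $\|A\|^2\le\|f-h_0\|^2+4\|G\|^2\le4J$.

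The function $v^TAv$ vanishes outside $\Omega$, so it has mean zero on almost every chord parallel to $v$. Hence it is orthogonal to $P_vf$. For Gaussian $v$ we have $\mathsf E\,v^TAv=\operatorname{tr}A$ and $\mathsf E(v^TAv)^2\le(\operatorname{tr}A)^2+2|A|^2$. By Cauchy–Schwarz,
$$J=\langle f,\operatorname{tr}A\rangle=\mathsf E_v\langle f-P_vf,\;v^TAv\rangle\le\sqrt{\mathcal E(f)}\,\sqrt{J+8J}.\qquad\square$$

**Lemma 4.4** *Let $f\in L^2(\pi)$ be a probability density with respect to $\pi$. Then*

*(a) $\|f\|^2-1\le Cn^2D^2\,\mathcal E(f)$;*

*(b) $\|f\|^2\le CD^2(1+n^2/L^2)\,\mathcal E(f)+24ne^L$ for every $L>0$.*

**Proof.** Let $F\ge0$ be a $C^1$ function. The field $Fw\rho\,x$ vanishes on $\partial\Omega$, so its divergence integrates to zero. Using $x\cdot\nabla w=w-1$, we get
$$\int F\,d\pi=\int w\big((n+1-a\cdot x)F+x\cdot\nabla F\big)d\pi\le6n\int wF\,d\pi+D\int w|\nabla F|\,d\pi.\tag{4}$$
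Let $\nu$ be the probability distribution proportional to $w\,d\pi$. It is logconcave, and (4) with $F=1$ shows that $\nu\le6n\,\pi$.

Suppose that $\nu(F>0)\le e^{-L}$, and put $F_\theta(x)=\max_{|y-x|\le2D\theta}F(y)$. For $s>0$ and $S=\{x\in\Omega:F(x)\ge s\}$, we have $F_\theta\ge s$ on $(1-\theta)S+\theta\Omega$. Theorem 3.1 gives
$$\nu(F_\theta\ge s)\ge\nu(S)^{1-\theta}\ge e^{\theta L}\nu(S).$$
Integrating over $s$ yields $\int F_\theta\,d\nu\ge e^{\theta L}\int F\,d\nu$. Since $F_\theta=F+2D\theta|\nabla F|+o(\theta)$ uniformly on $\Omega$, letting $\theta\to0$ gives
$$L\int wF\,d\pi\le2D\int w|\nabla F|\,d\pi.\tag{5}$$

Let $h$ be smooth, and let $m$ satisfy $\nu(h>m)\le e^{-L}$. Apply (4) and (5) to $F=(h-m)_+^2$. By Cauchy–Schwarz, $\|(h-m)_+\|\le2D(1+12n/L)\|w\nabla h\|$, with norms in $L^2(\pi)$. Therefore
$$\|(f-m)_+\|^2\le CD^2(1+n^2/L^2)\big(\|f-h\|^2+\|w\nabla h\|^2\big).\tag{6}$$
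So far we have used only that $f\in L^2(\pi)$.

For (a), take $L=\ln2$ and let $m$ be a $\nu$-median of $h$. Adding (6) for $(f,h,m)$ and for $(-f,-h,-m)$ bounds $\|f-m\|^2$, which is at least $\|f\|^2-1$. Take the infimum over $h$ and use Lemma 4.3.

For (b), choose $m$ with $\nu(h>m)\le e^{-L}\le\nu(h\ge m)$. Then $p=\pi(h\ge m)\ge e^{-L}/(6n)$. Averaging $h\le f+|f-h|$ over $\{h\ge m\}$ gives
$$m\le\frac1p+\frac{\|f-h\|}{\sqrt p}\le12ne^L+\|f-h\|^2.$$
Integrate the pointwise bound $f^2\le(f-m)_+^2+2m_+f$, apply (6), and again take the infimum over $h$. □

**Proof of Theorem 4.2.** We first bound the density after one step. Since $x+\tau B\subseteq\Omega$ and $\rho$ is monotone along lines, every chord $\ell$ through $x$ has $\int_\ell\rho\ge\tau\rho(x)$. Also $\rho\le2\rho(x)$ within distance $\tau^2$ of $x$. So the first step is longer than $\tau^2$ with probability at least $1-4\tau\ge1/2$.

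By polar coordinates, the density of the first step with respect to $\pi$ at $y$ is
$$\frac{2}{n\operatorname{vol}(B)\,|y-x|^{n-1}\int_\ell\rho},$$
where $\ell$ is the chord through $x$ and $y$. We have $\rho(x)\ge e^{-2|a|D}/\operatorname{vol}(DB)$. Thus, conditioned on being longer than $\tau^2$, the first step has a density
$$f_0\le M:=(D/\tau^2)^ne^{2|a|D}.$$

The later densities are $f_j=P^jf_0$. By (2) and Lemma 4.4(b), $CD^2(1+n^2/L^2)$ steps suffice to bring $\|f_j\|^2$ from $48ne^{L+1}$ down to $48ne^L$. Sum this over the integers $1\le L\le\ln M$. Since $\sum L^{-2}$ converges, $\|f_j\|^2\le48en$ after $CD^2(\ln M+n^2)$ steps.

By (2) and Lemma 4.4(a), another $Cn^2D^2\ln(1/\tau)$ steps give $\|f_j-1\|^2=\|f_j\|^2-1\le\tau^2$. Removing the conditioning costs at most $4\tau$. □

#### 4.2.1 Rounding

**Lemma 4.5** *Let $\mu$ have a logconcave density on $K$, with centroid $z$.*

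*(a) Suppose $V$ fits $\mu$. In the coordinates $y=C_0V^{-1/2}(x-z)$, for an absolute constant $C_0$, we have $B\subseteq K$ and $\mu(|y|>D)\le\tau$ with $D=C\sqrt n\,\lambda$.*

*(b) The empirical covariance of $N$ independent samples from $\mu$ fits $\mu$, except with probability at most $(N+1)\tau$.*

**Proof.** (a) For $X\sim\mu$ and a unit vector $v$, the variable $Y=v\cdot V^{-1/2}(X-z)$ is logconcave, with mean zero and variance in $[1/2,2]$. Hölder's inequality gives $(\mathsf EY^2)^3\le(\mathsf E|Y|)^2\,\mathsf EY^4$. With Theorem 3.2, this yields $\max Y\ge\frac12\mathsf E|Y|\ge1/C_0$. Since $v$ is arbitrary and $K$ is convex, $K$ contains the stated ball. The tail bound is Theorem 3.2.

(b) By affine invariance, assume that $\mu$ has mean zero and identity covariance. Then $(X,1)\in\mathbb{R}^{n+1}$ has identity second moment matrix. Let $\xi=(X,1)$ if $|X|\le C\sqrt n\,\lambda$, and let $\xi=0$ otherwise, an event of probability at most $\tau$. By Cauchy–Schwarz and the fourth moment bound, this truncation lowers the second moment in any direction by at most $C\sqrt\tau\le1/4$.

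Theorem 3.3 now applies with $b=Cn\lambda^2$. For large $C_2$, the eigenvalues of $\frac1N\sum_j(X^j,1)(X^j,1)^T$ lie in $[1/2,2]$, except with probability $N\tau+\tau$. In that case the empirical covariance $V$ satisfies
$$v^TVv=\min_{\beta\in\mathbb{R}}\frac1N\sum_j(v\cdot X^j+\beta)^2\in\big[\tfrac12|v|^2,\,2|v|^2\big].\qquad\square$$

#### 4.2.2 Consecutive temperatures

Call $(s,t)$ *adjacent* if $s,t>0$ and $\min(s,t)\ge(1-1/\sqrt n)\max(s,t)$, or if $s=0$ and $0<t\le4/R$. In the first case $t<3.5s$.

**Lemma 4.6** *If $(s,t)$ is adjacent and $0\le g\le1$, then $\mathsf E_{\mu_s}g\le C(\mathsf E_{\mu_t}g)^{1/4}$. The same holds with $s$ and $t$ exchanged.*

**Proof.** If $s=0$, the two densities are within a factor $e^8$. Otherwise the hypothesis is symmetric, so one inequality suffices.

Let $Z(t)=\int_Ke^{-tc\cdot x}dx$. The function $t^nZ(t)=\int_{tK}e^{-c\cdot y}dy$ is logconcave by Theorem 3.1, since $\{(y,t):t>0,\ y\in tK\}$ is convex. Write $t=(1+\beta)s$ and $q=(1-\beta/3)s$, so that $s=(t+3q)/4$. Here $-3/4\le\beta\le5/2$ and $|\beta|\le4/\sqrt n$. Hölder's inequality and then logconcavity give
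$$\mathsf E_{\mu_s}g\le(\mathsf E_{\mu_t}g)^{1/4}\,\frac{Z(t)^{1/4}Z(q)^{3/4}}{Z(s)}\le(\mathsf E_{\mu_t}g)^{1/4}\big((1+\beta)(1-\beta/3)^3\big)^{-n/4}.$$
The last factor is at most $e^{Cn\beta^2}\le C$. □

**Lemma 4.7** *Let $(s,t)$ be adjacent, with $tR\le\tau^{-2}$, and let $(X,V)$ be ideal for $\mu_s$. From $X$, run $m$ walks of $k$ steps with matrix $V$ and target $\mu_t$. The joint law of their endpoints is within $Cmk\tau^{1/16}$ of that of $m$ independent samples from $\mu_t$.*

**Proof.** Condition on $V$, and use the coordinates of Lemma 4.5(a) for $\mu_s$, in which directions are spherically symmetric. Let $\pi$ be $\mu_t$ conditioned on $\Omega=K\cap DB$. Its density is proportional to $e^{-a\cdot y}$, where $a\cdot y=tc\cdot(x-z)$ and $z$ is the centroid of $\mu_s$. If $s>0$, then $a\cdot y\ge-tn/s\ge-4n$ on $K$ by (1). If $s=0$, then $a\cdot y\ge-2tR\ge-4n$. So Theorem 4.2 applies to $\pi$, and our $k$ suffices when $C_2$ is large.

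Let $K'$ be $K$ shrunk by the factor $1-\tau^3$ about $X_{\rm init}$. In the original coordinates, its points are at distance at least $\tau^3r$ from $\partial K$. Put $S=K'\cap(1-\tau)\Omega$. Lemmas 4.5(a) and 4.6 give $\mu_t(K\setminus\Omega)\le C\tau^{1/4}$. Two uses of Lemma 4.1 then give
$$\mu_t(K\setminus S)\le C\tau^{1/4}+5n\tau+(n+tR)\tau^3\le C\tau^{1/4}.$$

Start three walks at a point $x\in S$: the exact walk on $K$, the exact walk on $\Omega$, and the walk that uses bisection. On a given line, the last two sample from subchords that contain all points of $S$ on that line. Couple them by using the same direction and copying the move of the first walk whenever it lies in the subchord. All three then agree until the first leaves $S$.

Let $\Delta(x)$ be the distance from $\mu_t$ of the algorithm's walk after $k$ steps from $x$. By the coupling and Theorem 4.2, for every $x\in K$,
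$$\Delta(x)\le\mathsf P_x\big(\text{the exact walk on $K$ is outside $S$ at some time }0,\dots,k\big)+5\tau+\mu_t(K\setminus\Omega).$$
The exact walk on $K$ preserves $\mu_t$, so a union bound gives $\mathsf E_{\mu_t}\Delta\le Ck\tau^{1/4}$. By Lemma 4.6, $\mathsf E_{\mu_s}\Delta\le Ck\tau^{1/16}$.

Given $X=x$, the $m$ walks are independent, so their endpoints are jointly within $m\Delta(x)$ of $\mu_t^{\otimes m}$. Average over $X$ and $V$. □

### 4.3 Proof of Theorem 2.1

Put $t_0=0$ and $t_i=1/T_i$ for $i\ge1$. Each pair $(t_{i-1},t_i)$ is adjacent, and $t_iR\le e^{2I/\sqrt n}\le\tau^{-2}$.

Suppose phase $i$ receives an ideal pair for $\mu_{t_{i-1}}$. By Lemma 4.7, we may replace its endpoints by $N+1$ independent samples from $\mu_{t_i}$. Then $X_i$ is independent of $V_i$, and Lemma 4.5(b) bounds the probability that $V_i$ does not fit. So the output is within $CNk\tau^{1/16}$ of an ideal pair for $\mu_{t_i}$.

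Applying a phase to two input distributions cannot increase their distance, so these errors add. For large $C_1$ their sum is at most
$$CINk\tau^{1/16}\le Cn^{4.5}\lambda^7\tau^{1/16}\le\delta/3.$$
Counting UniformSample, the law of $X_I$ is within $2\delta/3$ of $\mu_{t_I}$. By (1) and Markov's inequality,
$$\mu_{t_I}\Big(c\cdot x>\min_Kc\cdot x+\varepsilon\Big)\le\frac{nT_I}{\varepsilon}\le\frac{nR}{\varepsilon}e^{-I/\sqrt n}\le\frac\delta3 .$$
The failure probability is therefore at most $\delta$. The loop makes $I(N+1)k\cdot O(\lambda)=O(n^{4.5}\lambda^8)$ queries, and by Appendix A the same bound covers UniformSample. □

## 5 Conclusions and future work

Mixing from a point removes the dependence between samples from the analysis of annealing. The spectral gap alone, Lemma 4.4(a), would lose a factor of about $n$ from such a start. The factor $L$ in (5) avoids this loss, and it comes from the same argument that proves the gap.

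The closeness of consecutive temperatures is used only to show that the old coordinates and the old point still suit the new target. Linearity of the objective is what makes the operators in Lemma 4.3 commute. It would be interesting to have an equally short analysis for general convex objectives.

## A The initial sample

We implement UniformSample by raising the temperature on a cone, as in [13]. Take $X_{\rm init}=0$, and consider the objective $y$ on
$$\hat K=\{(x,y)\in K\times\mathbb{R}:\ |x|\le y\le2R\}.$$
One query to $K$ decides membership in $\hat K$. The body $\hat K$ lies between the balls of radii $r/2$ and $2R$ about $(0,3R/2)$. So Section 4 applies in dimension $n+1$ to the distributions $\hat\mu_t$ proportional to $e^{-ty}$ on $\hat K$.

Start at $t=(n+1)/(r\tau)$, which satisfies $2Rt\le\tau^{-2}$. By (1) and Markov's inequality, $\hat\mu_t(y>r)\le\tau$. The rest of $\hat K$ is the round cone $|x|\le y\le r$, which we sample without the oracle: draw $y\in[0,r]$ with density proportional to $y^ne^{-ty}$, and then $x$ uniformly from $yB$. By Lemma 4.5(b), $N+1$ such samples give a pair within $2(N+1)\tau$ of an ideal pair for $\hat\mu_t$.

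Now run phases that multiply $t$ by $1-1/\sqrt{n+1}$, until $t\le1/R$. This takes $O(\sqrt n\,\lambda)$ phases. Lemma 4.7 covers them, since adjacency is symmetric for positive temperatures. In the last phase run $CN$ walks.

The cylinder $K\times[R,2R]$ has at least half the volume of $\hat K$, so at the last temperature it has probability at least $e^{-2}/2$. Conditioned on this cylinder, $x$ is uniform on $K$. By the Chernoff bound, at least $N+1$ of $CN$ independent samples fall in it, except with probability $e^{-N}\le\tau$.

Take the $x$-coordinates of the first $N+1$ endpoints in the cylinder. Return the first as $X_0$ and the empirical covariance of the others as $V_0$. If there are too few, return $X_{\rm init}$ and the identity matrix. Adding errors as in Section 4.3, the pair $(X_0,V_0)$ is within $Cn^{4.5}\lambda^7\tau^{1/16}\le\delta/3$ of an ideal pair for the uniform distribution. The number of queries is $O(n^{4.5}\lambda^8)$. □
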